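# A Generalization Bound for Top-down Classifiers without Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babbar, Partalas, Gaussier, Amini and Amblard (2016) bound the generalization error of kernel classifiers deployed top-down in a taxonomy. We give a short, self-contained proof of their main theorem, under its original hypotheses and with its original constants. The usual route to such a bound combines symmetrization, a contraction inequality and McDiarmid's inequality. We instead compare every hypothesis with a single maximizer, which replaces the centered loss of an example directly by a linear term. One supermartingale then gives both the complexity term and the confidence term. With no further work, the proof replaces the number of sibling pairs in the taxonomy by the square root of the largest number of nodes compared along a path.

**Keywords:** Hierarchical classification, Generalization bounds, Contraction inequality, Supermartingales

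## 1. Introduction

Web directories and patent collections arrange thousands of categories in a tree. A top-down classifier labels a document by starting at the root and moving repeatedly to the child with the highest score. It makes several small decisions where a flat classifier makes one large decision, and one would like to know how this affects generalization.

The main result of Babbar et al. (2016, Theorem 1) addresses this question. Consider $m$ training examples, weights of norm at most $B$, features of norm at most $R$, and an $L$-Lipschitz loss $\mathcal A$ that dominates the 0/1 loss. The theorem states that, with probability at least $1-\delta$, every classifier, with margin function $g$, has error

$$
\mathcal E(g)\le \frac1m\sum_{i=1}^m\mathcal A\big(g(\mathbf x_i,y_i)\big)+\frac{8BRL}{\sqrt m}\sum_{v\in V\setminus\mathcal Y}|\mathfrak D(v)|\big(|\mathfrak D(v)|-1\big)+3\sqrt{\frac{\ln(2/\delta)}{2m}}. \tag{1}
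$$

The second sum runs over the internal nodes, and $\mathfrak D(v)$ is the set of children of $v$.

A proof of (1) has three tasks, each usually assigned to a separate theorem:

- *removing the unknown expected loss*, by symmetrization;
- *removing the nonlinearity* of the loss and of the margin, by contraction;
- *passing from expectation to high probability*, by McDiarmid's inequality.

We show that one elementary pass through the sample accomplishes all three.

## 2. Contributions and Related Work

### 2.1 Contributions

Our contribution is a proof of (1) that uses only the inequalities of Jensen, Cauchy–Schwarz and Markov. It rests on the following observation. If $U$ maximizes a function $h$ and $a(U)=0$, then

$$\sup\,(h+a_+)=\sup\,(h+a),\qquad a_+=\max(a,0).$$

The positive part of a random linear function can dominate the increments of a Lipschitz loss, and the observation removes this positive part at no cost. The resulting comparison, Lemma 2, needs the random terms to have mean zero but does not need them to be symmetric. It therefore applies to the sample as it stands. We have not found this argument in the literature.

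### 2.2 Related Work

The standard method is that of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). Babbar et al. (2016) follow it, and then group the examples by the pair of nodes that attains the margin, a device they credit to Guermeur (2010). Their use of this grouping has a gap, which we describe in Section 4.2. Multi-class margins can also be handled by repeated scalar contraction (Kuznetsov et al., 2014), by Gaussian comparison (Lei et al., 2015), or by covering numbers (Mustafa et al., 2021).

The closest work, and the simplest earlier route to (1) that we know, is the vector contraction inequality of Maurer (2016); see also Cortes et al. (2016). Its proof extends the argument of Meir and Zhang (2003) for the contraction principle of Ledoux and Talagrand (1991). We borrow two ideas from this line of work: replacing one summand at a time, and dominating a Lipschitz increment with one random sign per score. Those proofs treat sums that have already been symmetrized. Khribch and Chérief-Abdellatif (2026) avoid symmetrization for sums with centered scalar coefficients, using the convex order, and then invoke the classical contraction principle for Lipschitz maps.

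Our supermartingale keeps the past examples and substitutes random linear terms for the future ones. It is modeled on the relaxations and random playouts of Rakhlin et al. (2012), and the maximizer $U$ resembles the perturbed leader of Kalai and Vempala (2005). The final exponential estimate is that of Hoeffding (1963) and Azuma (1967).

Section 3 contains the entire proof. Section 4 compares it with earlier arguments, and Section 5 concludes.

## 3. Generalization Error of Top-down Classifiers

We fix the notation, treat a single example, and then pass through the sample.

### 3.1 Setting

Let $V$ be the node set of a finite rooted tree with leaf set $\mathcal Y$. Write $\mathfrak S(v)$ for the siblings of $v$, and $\mathfrak P(y)$ for the non-root nodes on the path to the leaf $y$. Examples $z=(\mathbf x,y)$ follow a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Let $\Phi:\mathcal X\to\mathbb H$ be the feature map of a positive semi-definite kernel $K$ with $K(\mathbf x,\mathbf x)=\|\Phi(\mathbf x)\|^2\le R^2$.

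The hypotheses form the ball

$$\mathcal W=\Big\{W=(\mathbf w_v)_{v\in V}\in\mathbb H^V:\ \|W\|^2=\sum_v\|\mathbf w_v\|^2\le B^2\Big\},$$

and all suprema in this section are over $\mathcal W$. The margin and the error of $W$ are

$$
g_W(z)=\min_{v\in\mathfrak P(y),\ v'\in\mathfrak S(v)}\langle \mathbf w_v-\mathbf w_{v'},\Phi(\mathbf x)\rangle,
\qquad \mathcal E(g_W)=\mathbb P\big(g_W(z)\le0\big). \tag{2}
$$

The functions $g_W$ make up the class $\mathcal G_{\mathcal F_B}$ of Babbar et al. The loss $\mathcal A$ is any $L$-Lipschitz function with $\mathcal A(t)\ge\mathbb 1_{t\le0}$. It need not be bounded, monotone or convex.

Let $V_y$ be the set of nodes that occur as $v$ or $v'$ in (2), and put $\kappa=\max_y|V_y|$. Each of these nodes has a sibling, so the integer $\kappa$ is at most the number of ordered pairs of siblings:

$$
\sqrt\kappa\le\kappa\le\sum_{v\in V\setminus\mathcal Y}|\mathfrak D(v)|\big(|\mathfrak D(v)|-1\big). \tag{3}
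$$

**Conventions.** The formula for $\mathfrak P(y)$ in Babbar et al. omits $y$ itself, whereas their decision rule requires it. Our proof holds under either reading. If $V_y$ is empty, no comparison is made: $g_W(z)=+\infty$ for all $W$, and $\mathcal A(+\infty)$ may be any fixed nonnegative number. As usual, the functions and suprema that we integrate are taken to be measurable.

### 3.2 Replacing one example by a linear term

Define the clipped loss, its mean, and the gap between them:

$$
\ell(W,z)=\min\{1,\mathcal A(g_W(z))\}\in[0,1],\qquad
\bar\ell(W)=\mathbb E_z\,\ell(W,z),\qquad
G(W,z)=\bar\ell(W)-\ell(W,z).
$$

Let $\sigma=(\sigma_v)_{v\in V}$ be independent uniform signs, independent of $z$. Let $\xi=\xi(z,\sigma)\in\mathbb H^V$ have component $8L\sigma_v\Phi(\mathbf x)$ at each $v\in V_y$, and zero elsewhere. Then $\mathbb E_\sigma\xi=0$ and $\|\xi\|\le 8RL\sqrt\kappa$.

**Lemma 1** *For all $W,U\in\mathcal W$ and all $z$,*

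$$2\,|\ell(W,z)-\ell(U,z)|\le\mathbb E_\sigma\langle W-U,\xi\rangle_+ .$$

**Proof** If $V_y$ is empty, both sides vanish. Otherwise put $a_v=\langle\mathbf w_v-\mathbf u_v,\Phi(\mathbf x)\rangle$, and let $s$ maximize $|a_v|$ over $V_y$. Passing from $U$ to $W$ changes each term of the minimum in (2) by at most $2|a_s|$, so the left side is at most $4L|a_s|$. Jensen's inequality, applied to all signs except $\sigma_s$, shows that the right side is

$$8L\,\mathbb E_\sigma\Big(\sum_{v\in V_y}\sigma_va_v\Big)_+\ \ge\ 8L\,\mathbb E_\sigma(\sigma_sa_s)_+=4L|a_s|.\qquad\square$$

The next lemma is the main step. It shows that, inside an expected supremum, the gap on one example can be replaced by $\langle W,\xi\rangle$, whatever the other terms are.

**Lemma 2** *For every bounded $h:\mathcal W\to\mathbb R$,*

$$\mathbb E_z\sup_W\big[h(W)+G(W,z)\big]\le\mathbb E_{z,\sigma}\sup_W\big[h(W)+\langle W,\xi\rangle\big].$$

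**Proof** Fix $\eta>0$, choose $U$ with $h(U)\ge\sup h-\eta$, and put

$$M(z)=\mathbb E_\sigma\sup_{W'}\big[h(W')+\langle W'-U,\xi\rangle\big].$$

Since $\mathbb E_\sigma\xi=0$, the right side of the lemma equals $\mathbb EM$. For any $W$, the two choices $W'=W$ and $W'=U$ show that this supremum is at least $h(W)-\eta+\langle W-U,\xi\rangle_+$. Lemma 1 therefore gives

$$|\ell(W,z)-\ell(U,z)|\le\tfrac12\big(M(z)-h(W)+\eta\big),$$

and averaging over $z$ gives

$$|\bar\ell(W)-\bar\ell(U)|\le\tfrac12\big(\mathbb EM-h(W)+\eta\big).$$

Adding the two inequalities, we obtain

$$h(W)+G(W,z)\le G(U,z)+\tfrac12\big(M(z)+\mathbb EM\big)+\eta .$$

The right side does not depend on $W$. Its mean is $\mathbb EM+\eta$, because $U$ is fixed and so $\mathbb E_zG(U,z)=0$. Take the supremum over $W$, then the expectation, and let $\eta\to0$. $\square$

### 3.3 The hierarchical bound

Applying Lemma 2 to the examples in turn gives the theorem.

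**Theorem 1** *In the setting of Section 3.1, let $z_1,\dots,z_m$ be drawn independently from $\mathcal D$, and let $0<\delta<1$. With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*

$$
\mathcal E(g_W)\le\frac1m\sum_{i=1}^m\mathcal A\big(g_W(z_i)\big)+8BRL\sqrt{\frac{\kappa}{m}}+2\sqrt{\frac{\ln(1/\delta)}{2m}}, \tag{4}
$$

*and hence satisfies (1).*

**Proof** Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, independent of the sample. For $0\le k\le m$, define a function of $z_1,\dots,z_k$ by

$$Z_k=\mathbb E_{\xi_{k+1},\dots,\xi_m}\sup_W\Big[\sum_{i\le k}G(W,z_i)+\sum_{i>k}\langle W,\xi_i\rangle\Big].$$

We must bound $Z_m=\sup_W\sum_iG(W,z_i)$. At the other end, $\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$, so

$$Z_0=B\,\mathbb E\Big\|\sum_i\xi_i\Big\|\le B\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}\le 8BRL\sqrt{\kappa m}.$$

Apply Lemma 2 with $h(W)=\sum_{i<k}G(W,z_i)+\sum_{i>k}\langle W,\xi_i\rangle$, and average over $\xi_{k+1},\dots,\xi_m$. This gives $\mathbb E_{z_k}Z_k\le Z_{k-1}$. Consequently,

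$$Z_m\le Z_0+\sum_{k=1}^m\Delta_k,\qquad\text{where }\Delta_k=Z_k-\mathbb E_{z_k}Z_k .$$

Since $\ell$ takes values in $[0,1]$, changing $z_k$ changes $Z_k$ by at most 1. Thus $|\Delta_k|\le1$ and $\mathbb E_{z_k}\Delta_k=0$. By convexity, $e^{\lambda t}\le\cosh\lambda+t\sinh\lambda$ on $[-1,1]$, so

$$\mathbb E_{z_k}e^{\lambda\Delta_k}\le\cosh\lambda\le e^{\lambda^2/2}.$$

Take $\lambda=\sqrt{2\ln(1/\delta)/m}$. Markov's inequality, followed by integration over $z_m,\dots,z_1$ in that order, gives

$$\mathbb P\Big(\sum_k\Delta_k>m\lambda\Big)\le e^{-m\lambda^2}\,\mathbb E\,e^{\lambda\sum_k\Delta_k}\le e^{-m\lambda^2/2}=\delta .$$

Outside this event, every $W$ satisfies

$$\mathcal E(g_W)\le\bar\ell(W)\le\frac1m\sum_i\ell(W,z_i)+\frac{Z_m}{m}\le\frac1m\sum_i\mathcal A\big(g_W(z_i)\big)+8BRL\sqrt{\frac\kappa m}+\lambda .$$

This is (4), and (1) follows from (3). $\square$

**Flat and hierarchical classifiers.** For a complete $b$-ary tree of depth $d$, with $b\ge2$, the sum over nodes in (1) equals $b(b^d-1)$, whereas $\sqrt\kappa=\sqrt{bd}$. A flat classifier on the same leaves has $\sqrt\kappa=b^{d/2}$. The complexity term in (4) thus still favors the hierarchy, in agreement with the interpretation given by Babbar et al.

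## 4. Comparison with Earlier Proofs

Nothing in this section is needed for Theorem 1.

### 4.1 The route through vector contraction

The route through Maurer (2016) ends with the same second-moment calculation that bounds $Z_0$. The steps that precede it differ as follows.

| Task | Through vector contraction | Section 3 |
|---|---|---|
| Dominate an increment | Khintchine's inequality | Jensen's inequality |
| Remove the expected loss | A second sample and random exchanges between the two samples | One averaging inside Lemma 2 |
| Remove the nonlinearity | Two maximizers, exchanged by symmetry, and an induction over the examples | One maximizer, in the same lemma, and a pass through the examples |
| Obtain high probability | The inequality of McDiarmid (1989), proved by a second pass with a different martingale | The same pass |

The first saving comes from the form of the margin, which is Lipschitz in the maximum norm of the scores, and it could be made in the older route too. The others come from Lemma 2. Because that lemma acts on the original examples, the sequence that linearizes the loss is also the sequence that concentrates.

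We do not claim the order $\sqrt{\kappa/m}$ as new. Maurer's inequality yields it as well, with 4 in place of 8 if one uses the optimal Khintchine constant.

### 4.2 The original argument

After symmetrization and scalar contraction, Babbar et al. group the examples by the pair $(v,v')$ that attains the minimum in (2). For each group $I$, they bound $\mathbb E\|\sum_{i\in I}\varepsilon_i\Phi(\mathbf x_i)\|$ by $R\sqrt m$, where the $\varepsilon_i$ are independent uniform signs. This is valid for a fixed set $I$. Here, however, $I$ depends on $W$, which is chosen after the signs.

The estimate can fail for this reason. Give the root three children $a,b,c$, each with one leaf below it, and label every example by the leaf below $a$. Let $\Phi(\mathbf x_i)=e_0+e_i$ for orthonormal vectors $e_0,\dots,e_m$, and let $B=R=\sqrt2$. Given the signs, take

$$\mathbf w_a=e_0,\qquad \mathbf w_b=m^{-1/2}\sum_i\varepsilon_ie_i,$$

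and set all other weights to zero. The pair $(a,b)$ attains the minimum exactly on $I=\{i:\varepsilon_i=1\}$. The $e_0$-coordinate of $\sum_{i\in I}\varepsilon_i\Phi(\mathbf x_i)$ is $|I|$, so the expected norm is at least $m/2$. This exceeds $R\sqrt m$ when $m>8$.

The grouping therefore does not by itself dispose of the minimum. Theorem 1 confirms that the stated bound is nevertheless correct.

## 5. Conclusion

We have proved the hierarchical generalization bound of Babbar et al. in full, from a comparison with one maximizer and a single supermartingale. The taxonomy enters only through the number of scores that the margin reads. The same proof therefore applies to any bounded loss that is Lipschitz in the maximum norm of finitely many linear scores.
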